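\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\calq}{{\cal Q}}
\newcommand{\calw}{{\cal W}}
\newcommand{\calx}{{\cal X}}
\newcommand{\cali}{{\cal I}}
\newcommand{\calf}{{\cal F}}
\newcommand{\ep}{\epsilon}
\newcommand{\ka}{\kappa}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{A Sharp Heavy Traffic Threshold for Exponential Delay in Lines of Processor-Sharing Queues Weighted by Remaining Service}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study $k$ queues in series with i.i.d.\ service amounts, each sharing its capacity in proportion to a function $w$ of the jobs' remaining service, under moment conditions of all orders. If $1/w$ is integrable at zero, then for renewal arrivals the heavy traffic limit of the scaled mean delay is governed by one explicit number $\ka$. It is at most linear in $k$ if $\ka<2$, at most cubic if $\ka=2$, and of exact order $k(\ka-1)^k$ if $\ka>2$. In the last case, with Poisson arrivals, the mean delay also grows exponentially along a subsequence of $k$ at each fixed load close to one. If $1/w$ is not integrable at zero and arrivals are Poisson, the mean delay is $(1-\rho)^{-k-1+o(1)}$ as the load $\rho$ tends to one, for every $k$.
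\end{abstract}

\section{Stochastic Processes and Lines of Queues}
\label{sec:one}

Consider stations $k=1,2,\ldots$ in series, each with one server of unit capacity. When the jobs at a station have remaining service amounts $R_1,\ldots,R_n$, job $i$ is served at rate $w(R_i)/\sum_j w(R_j)$. The weight function $w$ is the same at all stations, and is continuous and positive on $(0,\infty)$. Lu \cite{lu} studied the fluid limit of one such station, motivated by adaptive scheduling in server farms and mainframes. At one station, $w$ has no effect on the workload. In a line, $w$ shapes the input of every later station. We ask for which $w$ the delay stays proportional to the length of the line.

Let $E(t)$, $t\in\R$, be a stationary renewal counting process with rate one, inter-arrival variance $\sigma_0^2$ and $E(0)=0$. The exogenous arrival process is $N_0(t)=E(\rho t)$, where $0<\rho<1$. The $n$-th arrival at station $k$ requires the service amount $v_{k,n}$. These variables, for $k\ge1$ and $n\in{\mathbb Z}$, are independent of $E$ and are i.i.d.\ copies of a variable $v>0$ with mean one, variance $\sigma^2$ and tail $\bar F$. Define $V_k$ by $V_k(0)=0$ and $V_k(n)-V_k(n-1)=v_{k,n}$, and put
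\begin{align*}
X_k(t)&=V_k(N_{k-1}(t))-t, & W_k(t)&=X_k(t)-\inf_{s\le t}X_k(s),\\
N_k(t)&=N_{k-1}(t)-Z_k(t), & Q_k(t)&=Z_1(t)+\cdots+Z_k(t)=N_0(t)-N_k(t).
\end{align*}
Here $W_k$ is the workload, $Z_k$ the number of jobs and $N_k$ the departure process of station $k$. All paths are right continuous, and $Q_0=0$. Throughout, $q=1-\rho$.

These processes are constructed one station at a time. If $N_{k-1}(t)/t\to\rho$ as $|t|\to\infty$, then $X_k(t)/t\to-q$, so the busy period around $t$ has length $o(|t|)$. Running the policy within each busy period defines $Z_k$, and again $N_k(t)/t\to\rho$. The law of the primitives is unchanged when time is shifted by $t$ and all indices by $N_0(t)$, so $(W_k,Z_k)_{k\ge1}$ is stationary. We write $Q_k$ also for $Q_k(0)$. By Little's law, the mean delay through $k$ stations is $\E Q_k/\rho$.

Let $\ell(x)=\int_0^x dy/w(y)$. We consider two cases.
\begin{itemize}
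\item[(A)] $\ell$ is finite. The inter-arrival times, $v$ and $\ell(v)$ have finite moments of all orders, and $\sigma_0^2+\sigma^2>0$.
\item[(B)] $\ell$ is infinite. Arrivals are Poisson, and $v$ has finite moments of all orders.
\end{itemize}
The weights in \cite{lu} vanish at zero and are differentiable there, so they have $\ell=\infty$. Adding any positive constant to them makes $\ell$ finite.

In sec.\ \ref{sec:heuristic}, we explain the threshold heuristically and state the results. In sec.\ \ref{sec:collapse}, we prove a pathwise state space collapse estimate for one station. It leads in sec.\ \ref{sec:convergence} to a Brownian limit of the line under (A), whose growth in $k$ is determined in sec.\ \ref{sec:growth}. Case (B) is treated in sec.\ \ref{sec:batch}, and fixed loads in sec.\ \ref{sec:fixed}.

For ordinary processor sharing with Poisson arrivals, $Z_1(0),Z_2(0),\ldots$ are independent geometric variables and $\E Q_k=k\rho/q$, see \cite{kelly}. Long FIFO lines also have linear growth, which is studied through last passage percolation in \cite{glynnwhitt,bbm}. Delays of order $k\log k$ occur when a job keeps the same service amount at all stations \cite{burchard}, back-pressure lines have a transition in the load \cite{stolyar}, and in worst-case analysis the reordering of jobs makes bursts more costly \cite{rizzo}. These results do not identify the policies at which linear growth breaks down.

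Several of our tools have precedents. The time change in sec.\ \ref{sec:collapse} is classical, and was used for general sharing rules by Grishechkin \cite{grishechkin}. For one ordinary processor-sharing station, the fluid model was analyzed by renewal theory in \cite{gromoll2002,puha}, and state space collapse was proved by Gromoll \cite{gromoll2004}. For $\ka=1$, our limit is the line of Brownian queues studied in \cite{oconnell}. For $\ka=2$ and $\sigma=0$, it is the iteration of Pitman's transformation, which is the continuous box-ball system, see \cite{croydon}. The equation of \cite{lu} enters only the heuristic argument.

\section{A Heuristic Derivation of the Threshold}
\label{sec:heuristic}

The fluid equation of \cite{lu} for the measure $\mu$ of remaining service amounts reads
\begin{align*}
\frac{d}{dt}\langle f,\mu\rangle=-\frac{\langle f'w,\mu\rangle}{\langle w,\mu\rangle}+\rho\,\E f(v).
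\end{align*}
For $f(0)=0$ we have $\E f(v)=\int f'\bar F$. Hence, at $\rho=1$, the multiples of $\bar F(x)w(x)^{-1}dx$ are at rest. In these states, the number of jobs per unit of work is
\begin{align*}
\ka=\int_0^\infty\frac{\bar F(x)}{w(x)}\,dx\Big/\int_0^\infty\frac{x\bar F(x)}{w(x)}\,dx .
\end{align*}
Under (A), $0<\ka<\infty$. The corresponding number for FIFO is one.

Suppose that a station holds a large workload $x$, and therefore about $\ka x$ jobs, and that it empties after a time $T$. During that time it receives about $T-x$ jobs, so it releases about $T+(\ka-1)x$ jobs. The next station can perform only $T$ units of work in the same time, and is left with a workload of at least about $(\ka-1)x$. Thus congestion should be amplified from station to station when the policy holds more than twice as many jobs as FIFO. In case (B), no job leaves before the end of the busy period. A workload $x$ then produces a single batch of about $x/q$ jobs, and the amplification factor should be $1/q$.

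We prove the following results. The notation $\asymp$ means that the ratio of the two sides lies between positive constants that do not depend on $k$.

\begin{thm}
\label{thm:main}
Under {\rm (A)}, the limit $L_k=\lim_{\rho\uparrow1}(1-\rho)\E Q_k$ exists and is finite for every $k\ge1$. Moreover,
\begin{align*}
L_k&\asymp \sigma_0^2+\sigma^2k &&\text{if }\ka<2,\\
L_k&=O(k^3) &&\text{if }\ka=2,\\
L_k&\asymp k(\ka-1)^k &&\text{if }\ka>2.
\end{align*}
\end{thm}

\begin{thm}
\label{thm:batch}
Under {\rm (B)}, for every $k\ge1$,
\begin{align*}
\E Q_k=(1-\rho)^{-(k+1)+o(1)}\qquad\text{as }\rho\uparrow1.
\end{align*}
\end{thm}

\begin{thm}
\label{thm:fixed}
Assume {\rm (A)}, Poisson arrivals and $1<b<\ka-1$. There is $\rho_0<1$ such that the following hold at each fixed $\rho\in(\rho_0,1)$.
\begin{itemize}
\item[\rm (i)] $\limsup_{k\to\infty}(\E Q_k)^{1/k}\ge b$.
\item[\rm (ii)] For some constant $C$, $\E\exp(Cb^{-k}Q_k)=\infty$ for all large $k$.
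\end{itemize}
\end{thm}

Ordinary processor sharing has $\ka=2/(1+\sigma^2)\le2$. If $v\equiv1$, then $1/\ka$ is the mean of the density proportional to $1/w$ on $(0,1)$. In that case, every nondecreasing weight that is not constant on $(0,1)$ has either $\ka>2$ or $\ell=\infty$, however close it is to a constant. For Poisson arrivals, exponential service amounts and $w(x)=x^\beta$ with $\beta<1$, we get $\ka=1/(1-\beta)$. So $L_k\asymp k$ for $\beta<1/2$, while $L_k\asymp k(\beta/(1-\beta))^k$ for $1/2<\beta<1$. For $\beta\ge1$, every station adds one to the heavy traffic exponent.

Below, $c$ and $C$ denote positive constants that may change from line to line.

\section{State Space Collapse at One Station}
\label{sec:collapse}

In this section we assume (A), drop the station index, and allow arbitrary locally finite arrival times. The {\it virtual time} $S(t)$ increases at rate $1/\sum_iw(R_i(t))$ while the station is busy, and is constant while it is idle. It is continuous, and strictly increasing during busy periods. Each $\ell(R_i(t))$ decreases at the rate at which $S$ increases. So a job of size $v_i$ that arrived at virtual time $S_i$ has remaining amount $r(v_i,S(t)-S_i)$, where
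\begin{align*}
r(v,s)=\ell^{-1}\big((\ell(v)-s)^+\big).
\end{align*}
We call $S(t)-S_i$ its {\it virtual age}. Put
\begin{align*}
H(s)=\E r(v,s),\qquad G(s)=\Prob[\ell(v)>s],\qquad \phi(v)=(1+v)(1+\ell(v))^2 .
\end{align*}
Both $H(s)$ and $G(s)$ are at most $\E\phi(v)/(1+s)^2$, and a change of variables gives $\ka=\int_0^\infty G\big/\int_0^\infty H$. Since $r(v,\cdot)$ is absolutely continuous and $H(0)=1$, we have $H(s)=\int_s^\infty h$ for a probability density $h$. Fix $s_0>0$ with $H(s_0)\ge1/2$. Let $\calf$ consist of $\phi$ and the functions $r(\cdot,s)$ and ${\bf 1}\{\ell(\cdot)>s\}$ for $s\ge0$.

\begin{defn}
An interval $J$ of integers is $(x,\delta)$-regular if, for all intervals $I\subset J$ and all $f\in\calf$,
\begin{align*}
\Big|\sum_{i\in I}\big(f(v_i)-\E f(v)\big)\Big|\le\delta(x+|I|).
\end{align*}
\end{defn}

Only the first of the next three lemmas is probabilistic.

\begin{lemma}
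\label{lem:regular}
For each $\delta>0$ there is a function $\zeta(\delta)\ge1$ of $(v_i)$, with finite moments of all orders, such that $[-x^3,x^3]$ is $(x,\delta)$-regular for all $x\ge\zeta(\delta)$.
\end{lemma}

\begin{lemma}
\label{lem:apriori}
Let $I$ be an $(x,1/4)$-regular interval of jobs that have arrived by time $t$, and suppose that $W\le x$ at each of their arrival times. Then any virtual time interval of length $s_0$ contains at most $5x$ of these arrivals. For $z\ge0$, the sum of $1+v_i$ over the jobs of $I$ that are present at time $t$ with virtual age at least $z$ is at most $C_0x/(1+z)$. The constant $C_0$ depends only on $w$ and the law of $v$.
\end{lemma}

\begin{lemma}
\label{lem:collapse}
For each $\ep>0$, the following holds for all sufficiently small $\delta>0$ and all $x,K\ge1/\delta$. Suppose that
\begin{itemize}
\item[\rm (I)] $W(t)\le x$, and $|W(s)-W(t)|\le\delta x$ for $s\in[t-Kx,t]$;
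\item[\rm (II)] all jobs present at some time in $[t-Kx,t]$ have indices in an $(x,\delta)$-regular interval $J$ with $|J|\le\delta K^2x$.
\end{itemize}
Then $|Z(t)-\ka W(t)|\le\ep x$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
By monotonicity in $s$, there are finitely many pairs $0\le f^-\le f^+\le\phi$ with $\E(f^+-f^-)(v)\le\delta/2$ such that each $f\in\calf$ lies between the members of some pair. For one of these functions and one interval $I$, Rosenthal's inequality bounds the probability of a deviation larger than $\delta(m+|I|)/2$ by $C|I|^{p/2}(m+|I|)^{-p}\le Cm^{-p/2}$, for any $p\ge2$. Thus, for an integer $m\ge1$, the interval $[-(m+1)^3,(m+1)^3]$ fails to be $(m,\delta)$-regular with probability at most $Cm^{6-p/2}$. Let $\zeta(\delta)$ be the least $m\ge1$ from which on there is no failure.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:apriori}]
The jobs of $I$ arriving in a virtual interval of length $s_0$ form an interval $I'$. The workload at the last of these arrivals gives
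\begin{align*}
x\ge\sum_{i\in I'}r(v_i,s_0)\ge\tfrac12|I'|-\tfrac14(x+|I'|).
\end{align*}
So $|I'|\le5x$, and hence $\sum_{I'}\phi(v_i)\le Cx$. A job that is present with virtual age in $[z+ms_0,z+(m+1)s_0)$ has $\ell(v_i)>z+ms_0$, so that $1+v_i\le\phi(v_i)/(1+z+ms_0)^2$. Summing over these jobs and over $m\ge0$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:collapse}]
Take any sequence of systems satisfying the hypotheses with $\delta\to0$ and $W(t)/x\to y\in[0,1]$. It suffices to show that $Z(t)/x\to\ka y$ along a subsequence. Call a job {\it old} if it is present at time $t-Kx$, and {\it new} if it arrives in $(t-Kx,t]$. Lemma \ref{lem:apriori} applies to the new jobs with $2x$ in place of $x$.

We first dispose of the old jobs. If the station is empty at some time in $[t-Kx,t]$, then no old job is present at $t$, and $W(t)\le\delta x$. Otherwise the server works throughout, so the new jobs bring at least $(K-1)x$ units of work. By regularity there are at least $Kx/2$ of them. Lemma \ref{lem:apriori} then gives $\Lambda:=S(t)-S(t-Kx)\ge cK$. An old job that is present after virtual time $S(t)-\Lambda/2$ has $\ell(v_i)\ge\Lambda/2$. The sum of $1+v_i$ over such jobs is at most
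\begin{align}
\label{eqn:old}
4\Lambda^{-2}\sum_{i\in J}\phi(v_i)\le CK^{-2}(x+|J|)=o(x).
\end{align}

If $y=0$, then for each $\eta>0$ Lemma \ref{lem:apriori} eventually applies to the new jobs with $\eta x$ in place of $x$. Hence $Z(t)/x\to0$.

Now let $y>0$, so that the station is eventually busy throughout $[t-Kx,t]$. Let $\alpha_i$ be the virtual ages of the new jobs at time $t$, including those that have left, and let $\xi=x^{-1}\sum_i\delta_{\alpha_i}$. This measure gives mass at most $10$ to each interval of length $s_0$. Along a subsequence it converges vaguely on $[0,\infty)$ to a measure $\xi_\infty$.

For fixed $s\ge0$, there is eventually a time $t'\in[t-Kx,t]$ with $S(t')=S(t)-s$. We claim that
\begin{align}
\label{eqn:average}
\frac{W(t')}{x}=\int_{[s,\infty)}H(u-s)\,\xi(du)+o(1),\qquad
\frac{Z(t)}{x}=\int G\,d\xi+o(1).
\end{align}
By \eqref{eqn:old}, up to $o(x)$ we have $W(t')=\sum_{\alpha_i\ge s}r(v_i,\alpha_i-s)$ and $Z(t)=\sum_i{\bf 1}\{\ell(v_i)>\alpha_i\}$. Consider the second sum. Ages at least $z$ contribute $O(1/z)$ to both sides of its identity in \eqref{eqn:average}, by Lemma \ref{lem:apriori} and the bound on $G$. Split $[0,z)$ into finitely many intervals on each of which $G$ varies by at most $\eta$. The jobs with ages in one of them are consecutive. Replacing all their ages by the smallest one, or by the largest one, bounds their contribution from above or below, and regularity applies to both bounds. The resulting error is at most $C\eta(1+z)+o(1)$. Let $\eta\to0$ and then $z\to\infty$. The first sum is treated in the same way, using $H$ and Lemma \ref{lem:apriori} at time $t'$.

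By (I) and \eqref{eqn:average},
\begin{align}
\label{eqn:liouville}
\int_{[s,\infty)}H(u-s)\,\xi_\infty(du)=y
\end{align}
for $s=0$ and for all $s>0$ that are not atoms of $\xi_\infty$. Let $\psi$ be smooth with compact support in $(0,\infty)$, and put $e(s)=\int\psi(u-s)\,\xi_\infty(du)$ for $s\ge0$. Then $e$ and $e'$ are bounded, and \eqref{eqn:liouville} gives $\int_0^\infty H(u)e(s+u)\,du=y\int\psi$. Differentiating in $s$ and integrating by parts,
\begin{align*}
e(s)=\int_0^\infty e(s+u)h(u)\,du .
\end{align*}
For $s<0$, define $e(s)$ as the mean value of $e$ at the first entrance into $[0,\infty)$ of a random walk with step density $h$ started at $s$. The equation then holds on $\R$, and it shows that $e$ is continuous. By the Choquet--Deny theorem \cite[Ch.~XI]{feller}, a bounded continuous solution of such an equation with a non-arithmetic step law is constant. Therefore $\int\psi\,d\xi_\infty=y\int\psi\big/\int H$. So $\xi_\infty$ has the constant density $y/\int H$ on $(0,\infty)$, and \eqref{eqn:liouville} with $s=0$ excludes an atom at zero. Now \eqref{eqn:average} gives $Z(t)/x\to y\int G\big/\int H=\ka y$.
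\end{proof}

\section{Convergence to the Brownian Line}
\label{sec:convergence}

We continue to assume (A). Let $B_0,B_1,B_2,\ldots$ be independent two-sided driftless Brownian motions with variances $\sigma_0^2,\sigma^2,\sigma^2,\ldots$. The {\it Brownian line} is defined by $\calq_0=0$ and
\begin{align}
\calx_k(t)&=B_0(t)+B_k(t)-t-\calq_{k-1}(t),\qquad \cali_k(t)=\inf_{s\le t}\calx_k(s),\label{eqn:line1}\\
\calw_k&=\calx_k-\cali_k,\qquad \calq_k=\calq_{k-1}+\ka\calw_k.\label{eqn:line2}
\end{align}
Put $\hat X_k(t)=qX_k(t/q^2)$, and define $\hat W_k$, $\hat Z_k$ and $\hat Q_k$ likewise. Let $\hat B_0(t)=q(N_0(t/q^2)-\rho t/q^2)$, and for $k\ge1$ let $\hat B_k(t)=q(V_k(n)-n)$ with $n=\lfloor t/q^2\rfloor$. Then
\begin{align}
\label{eqn:scaled}
\hat X_k(t)=\hat B_0(t)+\hat B_k(\bar N_{k-1}(t))-t-\hat Q_{k-1}(t),
\end{align}
where $\bar N_{k-1}(t)=q^2N_{k-1}(t/q^2)=\rho t+q\hat B_0(t)-q\hat Q_{k-1}(t)$. Write $\|f\|=\sup_t|f(t)|/(1+|t|)^{2/3}$. Call a random variable {\it tame} if each of its moments is bounded uniformly in $q\in(0,1/2]$. Let $\zeta_k(\delta)$ be the variable of Lemma \ref{lem:regular} for station $k$.

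\begin{lemma}
\label{lem:moments}
For every $k$, $\|\hat Q_k\|$ and $\|\hat X_k(t)+t\|$ are tame.
\end{lemma}

\begin{lemma}
\label{lem:limit}
The Brownian line is well defined, and $\calx_k(t)/t\to-1$ as $|t|\to\infty$. As $q\to0$, $\hat Q_k\Rightarrow\calq_k$ for uniform convergence on compact sets. The process $\calq_k$ is stationary, and $q\,\E Q_k\to L_k:=\E\calq_k(0)<\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
The maximal inequalities for random walks and renewal processes give $\E\sup_{|t|\le T}|\hat B_j(t)|^p\le C_pT^{p/2}$ for $T\ge1$. Summing over dyadic $T$ shows that $\|\hat B_j\|$ is tame. Suppose that $\|\hat Q_{k-1}\|$ is tame. By \eqref{eqn:scaled}, so is
\begin{align*}
\Theta=1+\|\hat X_k(t)+t\|+\sup_t|\bar N_{k-1}(t)|/(1+|t|).
\end{align*}
For $s\le-C\Theta^3$ we have $\hat X_k(s)>\hat X_k(-1)+1$. So, in scaled time, every busy period meeting $[-1,0]$ starts after $-C\Theta^3$. Up to time zero, its workload is at most $C\Theta^3/q$, and its jobs have indices of modulus at most $C\Theta^4/q^2$. Lemma \ref{lem:apriori} with $x=\zeta_k(1/4)+C\Theta^3/q$ and $z=0$ gives $\sup_{[-1,0]}\hat Z_k\le C_0qx$, which is tame. By stationarity, for $p\ge2$,
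\begin{align*}
\E\|\hat Z_k\|^p\le C\sum_{n\in{\mathbb Z}}(1+|n|)^{-2p/3}\,\E\sup_{[-1,0]}\hat Z_k^p .
\end{align*}
Hence $\|\hat Q_k\|$ is tame.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
By the functional central limit theorem, $(\hat B_j)\Rightarrow(B_j)$. Suppose that $\hat Q_{k-1}\Rightarrow\calq_{k-1}$ jointly with these, with a continuous limit. Then $\bar N_{k-1}$ converges to the identity, and $\hat X_k\Rightarrow\calx_k$. By Lemma \ref{lem:moments}, $\|\calx_k(t)+t\|<\infty$, and for $t$ in a compact set the infimum defining $\hat W_k(t)$ can be restricted to an interval of tight length. Thus $\hat W_k\Rightarrow\calw_k$ jointly with the others.

It remains to compare $\hat Z_k$ with $\ka\hat W_k$. Fix $T$ and $\ep$. Choose $M$ such that, for small $q$, with probability at least $1-\ep$, we have $\hat W_k\le M$ on $[-T,T]$ and all jobs present at station $k$ at scaled times in $[-T-1,T]$ have indices in $J=[-M/q^2,M/q^2]$. Take $\delta$ from Lemma \ref{lem:collapse} for the accuracy $\ep/M$. Since $\calw_k$ is continuous, there is $\tau\in(0,1)$ such that, with the same probability, $\hat W_k$ oscillates by at most $\delta M$ on each subinterval of $[-T-1,T]$ of length $\tau$.

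Put $x=M/q$ and $K=\tau/(Mq)$. Both $x^3$ and $\delta K^2x$ are of order $q^{-3}$, while $|J|$ is of order $q^{-2}$, and $\Prob[\zeta_k(\delta)\le x]\to1$. So Lemma \ref{lem:collapse} gives $\sup_{[-T,T]}|\hat Z_k-\ka\hat W_k|\le\ep$ with probability at least $1-3\ep$ for small $q$. This completes the induction. Stationarity passes to the limit, and the means converge by Lemma \ref{lem:moments}.
\end{proof}

\section{The Growth of the Brownian Line}
\label{sec:growth}

Put $a=\ka-1$, and write $f(s,t)=f(t)-f(s)$. From \eqref{eqn:line1} and \eqref{eqn:line2},
\begin{align}
\label{eqn:flip}
\calx_{j+1}=\cali_j-a\calw_j+B_{j+1}-B_j .
\end{align}
Apart from the noise, a station multiplies each excursion above the running infimum by $-a$. We need the following standard last passage estimate, cf.\ \cite{glynnwhitt}.

\begin{lemma}
\label{lem:lpp}
For independent standard Brownian motions $\beta_1,\ldots,\beta_n$ and $\gamma\ge0$,
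\begin{align*}
\E\sup_{t_1\le\cdots\le t_{n+1}=0}\Big[\gamma\sum_{i=1}^n|\beta_i(t_i,t_{i+1})|-|t_1|\Big]\le C\gamma^2n ,
\end{align*}
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
By scaling, take $\gamma=1$. Let $m_i=\lceil t_i\rceil$ and $d_i=m_{i+1}-m_i$. Then $|t_1|\ge\sum d_i$, and $|\beta_i(t_i,t_{i+1})|$ is at most the oscillation $O_i$ of $\beta_i$ on $[m_i-1,m_{i+1}]$. For fixed $(d_i)$, the $O_i$ are independent and $\E e^{O_i/4}\le4e^{(d_i+1)/8}$. So the supremum $Y$ satisfies $\E e^{Y/4}\le\big(\sum_{d\ge0}4e^{(d+1)/8-d/4}\big)^n$. Apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
We follow busy periods backwards. Let $g_{k+1}=0$, and for $j=k,\ldots,1$ let $g_j$ be the last zero of $\calw_j$ at or before $g_{j+1}$. Put $y_0=0$ and
\begin{align*}
y_j&=\calw_j(g_{j+1})=\calx_j(g_j,g_{j+1}),\qquad u_j=g_{j+1}-g_1,\\
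\Delta_j&=|B_j(g_j,g_{j+1})|+|B_{j-1}(g_j,g_{j+1})|.
\end{align*}
Insert \eqref{eqn:line1} in the formula for $y_j$, use $\calq_{j-1}(g_{j+1})=\calq_j(g_{j+1})-\ka y_j$, and sum. This gives
\begin{align}
\label{eqn:chain}
\calq_j(g_{j+1})+u_j=a\sum_{i\le j}y_i+B_0(g_1,g_{j+1})+\sum_{i=1}^jB_i(g_i,g_{i+1}).
\end{align}
If $a\ge0$, we also have
\begin{align}
\label{eqn:recursion}
y_j\le ay_{j-1}+\Delta_j .
\end{align}
For $j=1$ this follows from \eqref{eqn:line1}. For $j\ge2$ it follows from \eqref{eqn:flip}, since $\cali_{j-1}$ is nonincreasing, $\calw_{j-1}\ge0$ and $\calw_{j-1}(g_j)=y_{j-1}$.

{\it The case $a\le1$.} Let $c_k=1+\sum_{i=1}^k(a^+)^i$. Then $a\sum_{j\le k}y_j\le(c_k-1)\sum_{j\le k}\Delta_j$, by \eqref{eqn:recursion} if $a\ge0$ and trivially otherwise. So \eqref{eqn:chain} yields
\begin{align*}
\calq_k(0)\le{}&|B_0(g_1,0)|+c_k|B_0(g_1,g_2)|+c_k\sum_{j=1}^k|B_j(g_j,g_{j+1})|\\
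&+c_k\sum_{j=2}^k|B_{j-1}(g_j,g_{j+1})|-|g_1| .
\end{align*}
Pair each of the first four terms with $-|g_1|/4$ and apply Lemma \ref{lem:lpp}, using an auxiliary Brownian motion on $[g_2,0]$ for the second term. We get $L_k\le Cc_k^2(\sigma_0^2+\sigma^2k)$. Here $c_k$ is bounded if $a<1$, and equals $k+1$ if $a=1$.

{\it The case $a>1$.} By Gaussian tails and a union bound over integer end points, the supremum of $B_i(s,t)^2/[(1+t-s)\log(3+|s|)]$ over $s\le t\le0$ has finite moments of all orders. Let $\Gamma_i$ be one plus this supremum, and let $\Lambda=\log(3+u_k)$. For $g_1\le s\le t\le0$ and $0<\eta\le1$,
\begin{align}
\label{eqn:modulus}
|B_i(s,t)|\le\eta(t-s)+\Gamma_i\Lambda/\eta .
\end{align}
Put $Y=\max_{j\le k}a^{-j}y_j$ and $\Gamma=\sum_{i\ge0}(i+1)^2a^{-i}\Gamma_i$. The variable $\Gamma\ge1$ has finite moments and does not depend on $k$. From \eqref{eqn:chain} and \eqref{eqn:modulus} with $\eta=1/4$,
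\begin{align}
\label{eqn:uj}
\calq_j(g_{j+1})+u_j/2\le Ca^j(Y+\Gamma\Lambda),\qquad j\le k .
\end{align}
By \eqref{eqn:recursion}, $Y\le\sum_{j\le k}a^{-j}\Delta_j$. Bound $\Delta_j$ by \eqref{eqn:modulus} with $\eta=\ep j^{-2}$, and use $g_{j+1}-g_j\le u_j$ and \eqref{eqn:uj}. This gives
\begin{align*}
Y\le C\ep(Y+\Gamma\Lambda)+2\Gamma\Lambda/\ep .
\end{align*}
For a small constant $\ep$ we obtain $Y\le C\Gamma\Lambda$, and therefore
\begin{align*}
\calq_k(0)+u_k\le Ca^k\Gamma\log(3+u_k).
\end{align*}
This forces $3+u_k\le(Ca^k\Gamma)^2$. Hence $\calq_k(0)\le Ca^k\Gamma(k+\log\Gamma)$, and $L_k\le Cka^k$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
We have
\begin{align*}
\calw_j(0)=\sup_{s\le0}\big[B_j(s,0)+s+B_0(s,0)-\calq_{j-1}(s,0)\big].
\end{align*}
The last two terms have mean zero and are independent of $B_j$. By Jensen's inequality, $\E\calw_j(0)\ge\E\sup_{s\le0}[B_j(s,0)+s]=\sigma^2/2$. Also $\E\calw_1(0)=(\sigma_0^2+\sigma^2)/2$. So $L_k\ge\ka(\sigma_0^2+\sigma^2k)/2>0$, which settles the case $\ka<2$.

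Let $a>1$. We may assume that $k$ is large. We now follow one large workload forwards. Let $A=\theta k$, and let $s_1$ be the first time $t\ge0$ with $\calw_1(t)\ge A$. The increments of $\calx_1$ over disjoint intervals of length $A$ independently exceed $A$ with probability at least $e^{-CA}$. Thus, for a small constant $\theta>0$, we have $\Prob[s_1\le a^k]\ge3/4$. By the strong Markov property and a union bound over $i$, there is a constant $M$, independent of $k$, such that with probability at least $3/4$,
\begin{align}
\label{eqn:noise}
|B_i(s_1,s_1+t)|\le M(i+1)(1+t)^{2/3}\qquad\text{for all }i\ge0,\ t\ge0 .
\end{align}
We work on the intersection of these two events.

Let $s_{j+1}$ be the first zero of $\calw_j$ at or after $s_j$. Put $x_j=\calw_j(s_j)$ and $d_j=s_{j+1}-s_1$. Since $\cali_j$ is constant on $[s_j,s_{j+1}]$, \eqref{eqn:flip} gives
\begin{align}
\label{eqn:forward}
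x_{j+1}\ge\calx_{j+1}(s_j,s_{j+1})=ax_j+(B_{j+1}-B_j)(s_j,s_{j+1}).
\end{align}
Moreover, $\calx_i(s_i,s_{i+1})=-x_i$ and $\calq_{i-1}(s_{i+1})=\calq_i(s_{i+1})$. Inserting \eqref{eqn:line1} and summing,
\begin{align}
\label{eqn:duration}
d_j+\calq_j(s_{j+1})=\sum_{i\le j}x_i+B_0(s_1,s_{j+1})+\sum_{i=1}^jB_i(s_i,s_{i+1}).
\end{align}
Let $a_1=(1+a)/2$, and suppose that $x_{i+1}\ge a_1x_i$ for $i<j$. Then $\sum_{i\le j}x_i\le Cx_j$ and $j\le C\log x_j$. By \eqref{eqn:noise} and \eqref{eqn:duration}, $d_j\le Cx_j+Cj^2(1+d_j)^{2/3}$, so $d_j\le Cx_j$. Then \eqref{eqn:forward} gives $x_{j+1}\ge ax_j-x_j^{3/4}\ge a_1x_j$, because $x_j\ge A$ is large. By induction these estimates hold for all $j$, and
\begin{align*}
x_k\ge Aa^{k-1}\prod_{j\ge1}(1-x_j^{-1/4})\ge z:=Aa^{k-1}/2,\qquad s_k\le Cx_k .
\end{align*}
For $t\in[s_k,s_k+x_k/2]$, the inequality $\calw_k(t)\ge x_k+\calx_k(s_k,t)$ and \eqref{eqn:noise} yield
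\begin{align*}
\calq_k(t)\ge\calq_{k-1}(t)+\calw_k(t)\ge x_k-(t-s_k)+(B_0+B_k)(s_k,t)\ge x_k/4 .
\end{align*}
So, with probability at least $1/2$,
\begin{align*}
\int_0^\infty\calq_k(t)\frac{z\,dt}{(z+t)^2}\ge\frac{x_k}{4}\cdot\frac{x_k}{2}\cdot\frac{z}{(Cx_k)^2}=cz .
\end{align*}
By stationarity the left side has mean $L_k$. Hence $L_k\ge cka^k$.
\end{proof}

\section{The Heavy Traffic Exponent when $1/w$ is not Integrable}
\label{sec:batch}

Assume (B), fix $k$, and let $q\to0$. While the workload is positive, the virtual time stays finite, since the largest job has a weight that is locally bounded below. As $\ell=\infty$, all jobs of a busy period therefore leave at its end. This is the only property of the policy that we use.

Let $g=g_j(t)$ be the last time $s\le t$ with $W_j(s-)=0$, and let $T_j(t)=t-g$ be the age of the busy period. Then
\begin{align}
\label{eqn:batch}
Q_j(t)=N_0(t)-N_0(g-)+Q_{j-1}(g-),\qquad X_j(u)\ge X_j(g-)\ \text{ for }u\le t.
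\end{align}
We also have
\begin{align}
\label{eqn:netput}
X_j(t)=-qt-Q_{j-1}(t)+M_j(t),
\end{align}
where $M_j(t)=N_0(t)-\rho t+V_j(N_{j-1}(t))-N_{j-1}(t)$. Put
\begin{align*}
\lambda=\log(1/q),\qquad D_j=2(1+\sigma^2)\lambda q^{-j-1},\qquad U_j(t)=T_j(t)/D_j .
\end{align*}
An event holds {\it with overwhelming probability} (w.o.p.) if it fails with probability $O(q^p)$ for every $p$. We write $Y\prec y$ if, for all $\ep,P>0$, w.o.p.\ $|Y|\le q^{-\ep}y$ simultaneously for all time and index arguments of modulus at most $q^{-P}$.

\begin{lemma}
\label{lem:ages}
For each $j$ the following hold.
\begin{itemize}
\item[\rm (I)] $\E Q_j^2\le q^{-C}$, $\ T_j\prec q^{-j-1}$ and $\ Q_j-T_j\prec q^{-j}$.
\item[\rm (II)] For $0\le t-s\le q^{-1/2}D_{j+1}$,
\begin{align*}
\frac{X_{j+1}(t)-X_{j+1}(s)}{D_j}-\Big[U_j(s)-U_j(t)-\frac{t-s}{D_{j+1}}\Big]\prec q^{1/4}.
\end{align*}
\item[\rm (III)] Fix $\ep>0$, and take at most $q^{-C}$ time intervals at mutual distance at least $q^{-\ep}D_j$. The restrictions of $U_j$ to them coincide w.o.p.\ with independent processes.
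\end{itemize}
\end{lemma}

\begin{lemma}
\label{lem:tail}
Let $p_j(s)=\Prob[U_j(t)>s\text{ for some }t\in[0,D_j]]$. Then $p_j(s)=q^{s+o(1)}$ for each $j$ and each $s>0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ages}]
We begin with a crude bound. Let $\Theta\ge1$ be the least constant with $|N_0(t)-\rho t|\le\Theta(1+|t|)^{2/3}$ and $|V_i(n)-n|\le\Theta(1+|n|)^{2/3}$ for all $t$, $n$ and $i\le j$. Its moments are bounded uniformly in $q$. If $\|Q_{j-1}\|\le(\Theta/q)^C$, then \eqref{eqn:batch} and \eqref{eqn:netput} give $qT_j(t)\le(\Theta/q)^C(1+|t|+T_j(t))^{2/3}$, and then $\|T_j\|+\|Q_j\|\le(\Theta/q)^C$ with a larger $C$. By induction this holds for every $j$. It gives the moment bound. It also shows that, for $t$ in a range polynomial in $1/q$, all times and indices used below lie w.o.p.\ in such a range.

By Rosenthal's inequality and a union bound, the increments of $N_0(t)-\rho t$ and $V_j(n)-n$ over a length $d$ are $\prec1+\sqrt d$. Suppose that $Q_{j-1}\prec q^{-j}$. Then
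\begin{align}
\label{eqn:M}
M_j(t)-M_j(s)\prec\sqrt{t-s}+q^{-j/2}.
\end{align}
From $X_j(t)\ge X_j(g-)$ we get $qT_j\prec q^{-j}+\sqrt{T_j}$, so $T_j\prec q^{-j-1}$. From \eqref{eqn:batch} we get $Q_j-T_j\prec qT_j+\sqrt{T_j}+q^{-j}\prec q^{-j}$. In particular $Q_j\prec q^{-j-1}$, and (I) follows by induction. Part (II) follows from (I) together with \eqref{eqn:netput} and \eqref{eqn:M} at station $j+1$.

For (III), regard $(v_{i,n})_{i\ge1}$ as the mark of the $n$-th exogenous arrival. Consider the line that starts empty at time $t_0$ and receives the marked arrivals after $t_0$. The bound on the ages in (I) holds for it by the same proof. Suppose that its input to station $i$ agrees with that of the stationary line from time $t_{i-1}$ on. The two copies of station $i$ then agree from the first later time $t_i$ at which the larger of their workloads is exhausted. Thus $t_j-t_0\prec q^{-j-1}$. So w.o.p.\ the restriction of $U_j$ to an interval $[s,t]$ is a function of the marked Poisson process on $(s-q^{-\ep}D_j,t]$, which proves (III).
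\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
{\it The first station.} A centered random walk with finite $p$-th moment, $p>3$, can be coupled with a Brownian motion of the same variance so that they differ by more than $x$ within $n$ steps with probability at most $Cnx^{-p}$, for $n^{1/p}<x<\sqrt n$, see \cite{kmt}. Apply this to the unit increments of $X_1$ in both directions of time, with $n$ of order $q^{-3}$, $x=q^{-1/2}$ and $p$ large. The oscillations within unit intervals are $\prec1$. So, outside an event of probability $O(q^{2s+2})$,
\begin{align*}
\frac{X_1(D_1t)}{qD_1}=\frac{\beta(t)}{\sqrt{2\lambda}}-t+o(1)
\end{align*}
uniformly for $|D_1t|\le q^{-3}$, where $\beta$ is a standard Brownian motion. This range suffices, since $T_1\prec q^{-2}$.

If $U_1(D_1t)>s$ for some $t\in[0,1]$, then $\beta(u,t)/(t-u)\ge(1-o(1))\sqrt{2\lambda}$ for some $u\le t-s$. These ratios form an almost surely bounded Gaussian family with maximal variance $1/s$. Borell's inequality gives $p_1(s)\le q^{s+o(1)}$. Conversely, fix a small $\ep>0$. By Schilder's theorem, $\beta(t)/\sqrt{2\lambda}$ stays within $\ep^2/8$ of $(1+\ep)t$ on $[-s-\ep,0]$ with probability at least $q^{(1+\ep)^2(s+\ep)+o(1)}$. In that case the workload is bounded away from zero on $[-(s+\ep/2)D_1,0]$, so $U_1(0)>s$. This proves the claim for $j=1$.

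Now assume the claim for $j$, and fix $0<\ep<\min(s,1/2)$. A {\it window} is an interval of length $D_j=qD_{j+1}$.

{\it The upper bound for $j+1$.} An interval of length $\ep D_{j+1}/2$ contains $cq^{-1+\ep/2}$ windows at mutual distance at least $q^{-\ep/2}D_j$. In each of them, $U_j$ exceeds $1-\ep$ with probability $q^{1-\ep+o(1)}$. By (III), w.o.p.\ this happens in at least one of them. Hence w.o.p.\ every $t\in[0,D_{j+1}]$ admits a time $u\in[t-\ep D_{j+1},t]$ with $U_j(u)>1-\ep$.

Suppose that $U_{j+1}(t)>s$, and let $g=g_{j+1}(t)$. By (I), w.o.p.\ $t-g\le q^{-\ep}D_{j+1}$. Since $X_{j+1}(u)\ge X_{j+1}(g-)$, (II) gives
\begin{align*}
U_j(g-)\ge U_j(u)+\frac{u-g}{D_{j+1}}-o(1)>1+s-3\ep .
\end{align*}
The possible values of $g$ are covered by $O(q^{-1-\ep})$ windows. So $p_{j+1}(s)\le q^{s-4\ep+o(1)}$.

{\it The lower bound for $j+1$.} Let $d=q^{-\ep}D_j$, and consider the points $t_i=3id$ in $[0,D_{j+1}]$. There are at least $cq^{-1+\ep}$ of them. Let $\Omega_i$ be the event that $U_j(z)>1+s+3\ep$ for some $z\in[t_i,t_i+D_j]$, and that
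\begin{align*}
U_j\le1+\ep\qquad\text{on }[t_i+2d,\ t_i+(s+2)D_{j+1}].
\end{align*}
These events are disjoint. The second requirement fails with probability $O(q^{-1})p_j(1+\ep)=o(1)$. So (III) gives $\Prob[\Omega_i]\ge q^{1+s+3\ep+o(1)}$. On $\Omega_i$, (II) shows that w.o.p.
\begin{align*}
W_{j+1}(u)\ge X_{j+1}(u)-X_{j+1}(z)\ge\ep D_j/2
\end{align*}
for all $u\in[t_i+2d,\ t_i+(s+\ep)D_{j+1}]$. Hence $U_{j+1}>s$ at the right end of this interval. All these right ends lie in one interval of length $D_{j+1}$. Summing over $i$, we get $p_{j+1}(s)\ge q^{s+4\ep+o(1)}$. Finally, let $\ep\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:batch}]
Lemma \ref{lem:ages}(I) and the Cauchy--Schwarz inequality give $\E Q_k\le q^{-k-1+o(1)}$. For the converse, a time with $U_k>s$ is preceded by an interval of length $sD_k/2$ on which $U_k>s/2$. By stationarity,
\begin{align*}
(1+s/2)\,\Prob[U_k(0)>s/2]\ge(s/2)\,p_k(s).
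\end{align*}
Since $Q_k-T_k\prec q^{-k}$, Lemma \ref{lem:tail} gives $\E Q_k\ge q^{-k-1+s+o(1)}$ for every $s>0$.
\end{proof}

\section{Growth at a Fixed Load}
\label{sec:fixed}

Assume the hypotheses of Theorem \ref{thm:fixed}. Choose $\ep_0>0$, and a $\delta\in(0,1)$ for which Lemma \ref{lem:collapse} holds with accuracy $\ep_0$, such that
\begin{align}
\label{eqn:choice}
(\ka-1)(1-\delta)-\ep_0-\delta\ge b .
\end{align}
We then take $q$ small, next $\ep>0$ small depending on $q$, and last a number $A$ large. For $y\ge1$, define the event
\begin{align*}
F_k(y)=\{Q_k(t)>\ep(|t|+y)\text{ for some }t\in\R\}.
\end{align*}
We compare the stationary line with a {\it perturbed line}, marked by primes. Its arrivals are those of $N_0$ together with independent Poisson arrivals of rate $b+1$ on $[-A,0]$. They are counted so that $N_0'=N_0$ on $[0,\infty)$, and the same array $(v_{k,n})$ is used. The law of the perturbed primitives has a density with respect to the original law, whose second moment is $\exp((b+1)^2A/\rho)$.

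\begin{lemma}
\label{lem:grid}
We have $\Prob[F_k(y)]\le C_\ep(1+\E Q_k)/y$. If $\E e^{\theta Q_k}<\infty$ with $0<\theta\le1/3$, then $\Prob[F_k(y)]=O(e^{-\theta\ep y/3})$ as $y\to\infty$.
\end{lemma}

\begin{lemma}
\label{lem:seed}
Let $m\le\infty$ and $\sum_{k\le m}b^{-k}\E Q_k<\infty$. With probability tending to one as $A\to\infty$, the event $F_k(Ab^k)$ occurs in the perturbed line for every finite $k\le m$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
Let $z_i=y(1+\ep/3)^i$ for $i\ge0$. The points $\pm(z_i-y)$ cut $\R$ into intervals $[u,u']$ of length $\ep z_i/3$ on which $|t|+y\ge z_i$. On such an interval, $Q_k(t)\le Q_k(u)+N_0(u')-N_0(u)$. The Poisson increment exceeds $2\ep z_i/3$ with probability at most $e^{-\ep z_i/9}$. Hence
\begin{align*}
\Prob[F_k(y)]\le2\sum_{i\ge0}\big(\Prob[Q_k>\ep z_i/3]+e^{-\ep z_i/9}\big).
\end{align*}
Both claims follow from Markov's inequality.
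\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:seed}]
In this proof, $C$ depends only on $b$. With probability tending to one, all of the following hold.
\begin{itemize}
\item[(I)] For all $t$, $n$ and $k\ge1$, we have $\zeta_k(\delta)\le Ab^k$ and
\begin{align*}
|N_0(t)-\rho t|\le\ep(|t|+A),\qquad |V_k(n)-n|\le\ep(|n|+Ab^k).
\end{align*}
\item[(II)] No event $F_k(Ab^k)$ with $k\le m$ occurs in the stationary line.
\item[(III)] $W_1'(0)\ge Ab$.
\item[(IV)] For $k\le m$, in both lines, every job present at station $k$ at a time $t\ge0$ has index at least $-6Ab^k$.
\end{itemize}
Indeed, the $k$-th conditions in (I) fail with probability $O(1/(Ab^k))$, by Lemma \ref{lem:regular} and fourth moments. The condition on $N_0$ and (III) follow from the law of large numbers, and (II) from Lemma \ref{lem:grid}. On (I) and (II), for $k\le m$ and all $t$,
\begin{align}
\label{eqn:ambient}
|N_{k-1}(t)-\rho t|\le2\ep(|t|+Ab^k),\qquad |X_k(t)+qt|\le4\ep(|t|+Ab^k).
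\end{align}
So the busy period of station $k$ at time zero starts after $-Ab^k$, and all jobs that are there at time zero or arrive later have index at least $-2Ab^k$. This last property depends only on the past at time zero. The past of the perturbed line at time $-A$ has the same law, after a shift of indices by $N_0'(-A)$. Since $\Prob[N_0'(-A)\ge-4Ab]\to1$, (IV) follows.

Assume (I)--(IV). We construct times $0=t_0\le t_1\le\cdots$ such that $N_{k-1}'=N_{k-1}$ on $[t_{k-1},\infty)$ and
\begin{align}
\label{eqn:induction}
x_k:=\max\{W_k(t_{k-1}),W_k'(t_{k-1})\}\ge Ab^k,\qquad t_{k-1}\le\frac{2x_k}{(b-1)q}.
\end{align}
For $k=1$ this is (III). Suppose it holds for some $k\le m$. Mark with a star a line that attains the maximum, and let $t_k$ be the first time after $t_{k-1}$ with $W_k^*=0$. The two copies of station $k$ have the same input after $t_{k-1}$. So both are empty at $t_k$, and $N_k'=N_k$ on $[t_k,\infty)$. Also,
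\begin{align*}
W_k^*(t)=x_k+X_k(t)-X_k(t_{k-1}),\qquad t_{k-1}\le t\le t_k .
\end{align*}
For small $\ep$, (I) and \eqref{eqn:ambient} show that
\begin{align}
\label{eqn:small}
|X_k(t)+qt|,\quad |V_k(n)-n|,\quad |V_{k+1}(n)-n|\quad\text{are at most }\delta x_k/8
\end{align}
whenever $|t|,|n|\le Cx_k/q$. In particular $t_k-t_{k-1}\le2x_k/q$.

Put $K=\delta/(2q)$ and $u=t_{k-1}+Kx_k$. By \eqref{eqn:small}, $u<t_k$ and $(1-\delta)x_k\le W_k^*(u)\le x_k$, and $W_k^*$ oscillates by at most $\delta x_k$ on $[t_{k-1},u]$. By (IV) and \eqref{eqn:ambient}, the jobs present during this interval have indices of modulus at most $Cx_k/q$. This range is $(x_k,\delta)$-regular for large $A$, by (I). For small $q$, its length is at most $\delta K^2x_k$, and $K\ge1/\delta$. Lemma \ref{lem:collapse} therefore gives
\begin{align}
\label{eqn:Zstar}
Z_k^*(u)\ge\ka W_k^*(u)-\ep_0x_k\ge x_k .
\end{align}
During $(u,t_k]$, station $k$ of the starred line releases $Z_k^*(u)+N_{k-1}(t_k)-N_{k-1}(u)$ jobs. By \eqref{eqn:small}, \eqref{eqn:Zstar} and \eqref{eqn:choice},
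\begin{align*}
x_{k+1}\ge X_{k+1}^*(t_k)-X_{k+1}^*(u)&\ge Z_k^*(u)+X_k(t_k)-X_k(u)-\delta x_k/2\\
&=Z_k^*(u)-W_k^*(u)-\delta x_k/2\ \ge\ bx_k .
\end{align*}
Since $t_k\le2bx_k/((b-1)q)$, this proves \eqref{eqn:induction} for $k+1$.

Finally, $Q_k^*(u)\ge x_k>\ep(u+Ab^k)$ for small $\ep$. So $F_k(Ab^k)$ occurs in the starred line, which by (II) is the perturbed one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
If (i) fails, then $\sum_kb^{-k}\E Q_k<\infty$, the terms being finite by Lemma \ref{lem:moments}. By Lemma \ref{lem:grid} and the Borel--Cantelli lemma, for each $A$ only finitely many of the events $F_k(Ab^k)$ occur in the stationary line, almost surely. By absolute continuity the same holds in the perturbed line. This contradicts Lemma \ref{lem:seed} with $m=\infty$.

For (ii), apply Lemma \ref{lem:seed} with $m=k$. For large $A$, the Cauchy--Schwarz inequality gives
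\begin{align*}
\Prob[F_k(Ab^k)]\ge\tfrac14\exp\big(-(b+1)^2A/\rho\big).
\end{align*}
Suppose that $\E e^{\theta Q_k}<\infty$ with $0<\theta\le1/3$. Comparing with Lemma \ref{lem:grid} as $A\to\infty$, we get $\theta\le3(b+1)^2b^{-k}/(\rho\ep)$. So (ii) holds with $C=4(b+1)^2/(\rho\ep)$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Under (A), the heavy traffic delay in a line of weighted processor-sharing queues grows exponentially with its length exactly when a station holds more than twice as many jobs per unit of work as FIFO. Under (B), which covers the weights of \cite{lu}, each station multiplies the mean delay by $(1-\rho)^{-1+o(1)}$.

Three questions are left open. At $\ka=2$ we have not found the order of $L_k$. At a fixed load, Theorem \ref{thm:fixed} bounds the tail for all large $k$, but the mean only along a subsequence. Finally, the linear bound for $\ka<2$ lets $\rho\uparrow1$ before $k\to\infty$, and we make no claim of linear growth at a fixed load.

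\end{document}
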